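# Une preuve courte d'un théorème corrigé de synthèse H∞ décentralisée pour des descripteurs T-S interconnectés

Claude

*Autonomous unpublished manuscript*

# A short proof of a corrected H∞ decentralized design theorem for interconnected Takagi-Sugeno descriptors

**Abstract:**

Jabri, Guelton, Manamanni and Abdelkrim proposed Linear Matrix Inequalities (LMIs) for the decentralized control of Takagi-Sugeno descriptors whose membership derivatives have known lower bounds. Their theorem is false as literally stated, since the LMIs can be feasible for a network that no controller stabilizes. We prove a corrected version by evaluating the LMIs on a vector that cancels the slack matrices. Under the original hypotheses, each isolated subsystem is exponentially stable, and each connected subsystem satisfies a weighted $H_\infty$ bound from zero initial state. The network is exponentially stable under an additional small-gain condition. Scalar examples show that both the stability claim and the original $H_\infty$ criterion need correction.

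**Keywords:**

Fuzzy descriptor systems, Decentralized control, LMI, Dissipativity, Small gain.

## 1 Introduction

Takagi-Sugeno (T-S) models describe nonlinear dynamics by convex combinations of linear ones [1], which brings controller design within reach of LMI methods [2]. The double convex sums that arise are commonly treated by the relaxation of [3], for which [4] gives a short proof by Young's inequality. Conservatism can be reduced further by letting the Lyapunov matrix depend on the membership functions [5][6]. For T-S descriptors, the usual argument appends $\dot x$ to the state and studies the resulting singular system [7][8]. Finsler's lemma [9] offers another way to introduce slack matrices [10]. Interconnected descriptors were considered in [11], and Theorem 1 of [12] adds an $H_\infty$ criterion. Its proof, the only one known to us, passes through an extended state, a structured Lyapunov matrix, an expansion of the criterion, a congruence, a Schur complement and the relaxation lemma of [3].

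This note replaces that chain with the evaluation of one quadratic form, and uses no external lemma. **The literal statement of [12] cannot be proved, because it is false.** We keep its systems, controllers and LMIs, and correct its conclusions. Section 2 recalls the problem, Section 3 states and proves the corrected theorem, and Section 4 gives a counterexample for each correction.

The ingredients have known origins. Cancelling slack matrices on a subspace is the elementary direction of Finsler's lemma [9][10]. Identity (9) below is a matrix form of the argument of [4]. The membership derivatives are handled as in [5][12], and the weighted sum of storage functions goes back to [13]. What is added here is the direct derivation, the corrected statement and the counterexamples.

## 2 Statement of the decentralized control problem

The network $S$ consists of $n\ge2$ subsystems $S_i$:

$$\sum_{j=1}^{l_i}v_i^jE_i^j\dot x_i=\sum_{k=1}^{r_i}h_i^k\Big(A_i^kx_i+B_i^ku_i+\sum_{\alpha\ne i}F_{i\alpha}^kx_\alpha\Big).\tag{1}$$

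Here $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, and the matrices are constant. The membership functions $v_i^j(z_i(t))$ and $h_i^k(z_i(t))$ are nonnegative, are $C^1$ along trajectories, and satisfy $\sum_jv_i^j=\sum_kh_i^k=1$.

**Notations:**

A superscript $v$ or $h$ denotes averaging over the corresponding index. For instance,

$$E_i^v=\sum_jv_i^jE_i^j,\qquad \Gamma_{i\alpha}^{vhh}=\sum_{j,k,s}v_i^jh_i^kh_i^s\,\Gamma_{i\alpha}^{jks}.$$

We write $\mathrm{He}(M)=M+M^T$, use $|\cdot|$ for the Euclidean norm, and mark by $*$ the blocks determined by symmetry.

The local control laws are

$$u_i=K_i^{vh}(X_{i1}^{vh})^{-1}x_i,\tag{2}$$

with symmetric $X_{i1}^{js}>0$. They give the closed loop

$$E_i^v\dot x_i=\big(A_i^hX_{i1}^{vh}+B_i^hK_i^{vh}\big)(X_{i1}^{vh})^{-1}x_i+\varphi_i,\qquad \varphi_i=\sum_{\alpha\ne i}F_{i\alpha}^hx_\alpha.\tag{3}$$

## 3 H∞ design of decentralized control laws

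The criterion announced in [12], understood as usual with $x_i(t_0)=0$, is

$$\int_{t_0}^{t_f}|x_i|^2dt<\rho_i^2\int_{t_0}^{t_f}|\varphi_i|^2dt.\tag{4}$$

In the proof given there, $|\varphi_i|^2$ is replaced with a quantity of the form

$$w_i=(2n-3)\sum_{\alpha\ne i}x_\alpha^TW_{i\alpha}^{hh}x_\alpha .$$

Two choices of the weights occur in [12]:

- **(W1)** $W_{i\alpha}^{ks}=(F_{i\alpha}^k)^TF_{i\alpha}^k$, in the statement of its theorem.
- **(W2)** $W_{i\alpha}^{ks}=\frac12\mathrm{He}\big((F_{i\alpha}^k)^TF_{i\alpha}^s\big)$, for which $W_{i\alpha}^{hh}=(F_{i\alpha}^h)^TF_{i\alpha}^h$, as in its equations (7), (12) and (19).

They agree when the couplings $F_{i\alpha}^k$ do not depend on $k$. The following theorem covers both.

**Theorem 1:**

Assume that $\dot h_i^s\ge\varpi_i^s$ and $\dot v_i^j\ge\lambda_i^j$ along all closed-loop trajectories under consideration. Let $W_{i\alpha}^{ks}$ be symmetric matrices. Suppose that matrices $X_{i1}^{js}=(X_{i1}^{js})^T>0$, $X_{i3}^{ks}$, $X_{i4}^{ks}$, $K_i^{js}$ and scalars $\rho_i$ satisfy, for all $i,j,k$ and $\alpha\ne i$,

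$$\Gamma_{i\alpha}^{jkk}<0,\tag{5}$$

$$L_{i\alpha}^{jks}:=\frac{1}{r_i-1}\Gamma_{i\alpha}^{jkk}+\frac12\big(\Gamma_{i\alpha}^{jks}+\Gamma_{i\alpha}^{jsk}\big)<0\qquad(s\ne k),\tag{6}$$

where

$$\Gamma_{i\alpha}^{jks}=\begin{bmatrix}
\mathrm{He}(X_{i3}^{ks})-\Phi_i^{js}&*&*&*\\
A_i^kX_{i1}^{js}+B_i^kK_i^{js}-E_i^jX_{i3}^{ks}+(X_{i4}^{ks})^T&-\mathrm{He}(E_i^jX_{i4}^{ks})&*&*\\
0&(n-1)(F_{i\alpha}^k)^T&-\rho_i^2(n-1)(2n-3)W_{i\alpha}^{ks}&*\\
X_{i1}^{js}&0&0&-I
\end{bmatrix}$$

and $\Phi_i^{js}=\sum_{s'}\varpi_i^{s'}X_{i1}^{js'}+\sum_{j'}\lambda_i^{j'}X_{i1}^{j's}$.

Then every $E_i^v$ is invertible and, for some $\varepsilon>0$, the functions $V_i=x_i^T(X_{i1}^{vh})^{-1}x_i$ satisfy along (3)

$$\dot V_i+(1+\varepsilon)|x_i|^2\le\rho_i^2w_i.\tag{7}$$

Moreover:

**(a)** With $\varphi_i\equiv0$, the closed-loop subsystem $S_i$ is globally exponentially stable.

**(b)** If $x_i(t_0)=0$, then $\int_{t_0}^{t_f}|x_i|^2dt<\rho_i^2\int_{t_0}^{t_f}w_i\,dt$, unless both sides vanish.

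**(c)** Under (W2), statements (7) and (b) also hold with $\frac{2n-3}{n-1}|\varphi_i|^2$ in place of $w_i$. For $n=2$ this gives (4).

**(d)** The closed-loop network is globally exponentially stable if there are constants $d_i>0$ such that, for all $\alpha$ and all membership values,

$$(2n-3)\sum_{i\ne\alpha}d_i\rho_i^2W_{i\alpha}^{hh}\le d_\alpha I.\tag{8}$$

***Proof:***

Fix $i$ and omit it where no confusion arises. Write $X=X_{i1}^{vh}$ and $E=E_i^v$.

Put $\theta_{ks}=2h^kh^s/\big((h^k)^2+(h^s)^2\big)\in[0,1]$, with $0/0=0$. Comparing coefficients gives

$$\Gamma_\alpha^{vhh}=\sum_j\sum_k\sum_{s\ne k}v^j(h^k)^2\Big[\frac{1-\theta_{ks}}{r-1}\Gamma_\alpha^{jkk}+\theta_{ks}L_\alpha^{jks}\Big]<0.\tag{9}$$

When $r=1$, negativity follows from (5) alone. The membership values lie in compact simplices, so $\Gamma_{i\alpha}^{vhh}\le-\varepsilon I$ for a single $\varepsilon>0$. In particular, the second diagonal block gives $q^TEX_4^{hh}q>0$ for all $q\neq0$, so $E$ is invertible. The derivative bounds give

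$$\dot X-\Phi^{vh}=\sum_{j,s}\big[v^j(\dot h^s-\varpi^s)+h^s(\dot v^j-\lambda^j)\big]X_1^{js}\ge0.\tag{10}$$

Now take any $\xi\in\mathbb R^{n_\alpha}$ and evaluate $\Gamma_\alpha^{vhh}$ on the column vector

$$\zeta=(p,\;q,\;\xi,\;x_i),\qquad p=X^{-1}x_i,\qquad q=E^{-T}p.$$

Multiplying out the blocks,

$$\begin{aligned}
\zeta^T\Gamma_\alpha^{vhh}\zeta={}&2(p-E^Tq)^T(X_3^{hh}p+X_4^{hh}q)+2q^T(A^hX+B^hK^{vh})p-p^T\Phi^{vh}p+|x_i|^2\\
&+2(n-1)q^TF_\alpha^h\xi-\rho^2(n-1)(2n-3)\,\xi^TW_\alpha^{hh}\xi .
\end{aligned}$$

The first term is zero. By (3), the second equals $2p^T\dot x_i-2q^T\varphi_i$. By (10),

$$\dot V_i=2p^T\dot x_i-p^T\dot Xp\le2p^T\dot x_i-p^T\Phi^{vh}p.$$

Since $\zeta^T\Gamma_\alpha^{vhh}\zeta\le-\varepsilon|x_i|^2$, we obtain

$$\dot V_i+(1+\varepsilon)|x_i|^2\le2q^T\big(\varphi_i-(n-1)F_\alpha^h\xi\big)+\rho^2(n-1)(2n-3)\,\xi^TW_\alpha^{hh}\xi.\tag{11}$$

Take $\xi=x_\alpha$ and average over the $n-1$ indices $\alpha\ne i$. The terms containing $q$ cancel, which leaves (7).

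For the remaining claims, note that $V_i$ lies between two fixed positive multiples of $|x_i|^2$, because $X$ is a convex combination of finitely many positive definite matrices.

(a) Taking $\xi=0$ in (11) gives $\dot V_i\le-|x_i|^2$.

(b) Integrate (7), using $V_i(t_0)=0\le V_i(t_f)$.

(c) The third diagonal block of (9) shows that every $F_{i\alpha}^h$ is injective. As this also applies to $F_{\alpha i}^h$, we have $n_i=n_\alpha$, so $F_{i\alpha}^h$ is invertible. Take $\xi=(F_{i\alpha}^h)^{-1}\varphi_i/(n-1)$ in (11), and integrate as in (b).

(d) By (7) and (8), $\frac{d}{dt}\sum_id_iV_i\le-\varepsilon\sum_id_i|x_i|^2$. ∎

*Remark 1:* With (W1), conditions (5) and (6) are those of [12], up to two misprints. The block printed as $-EX_4-E^TX_4^T$ need not be symmetric, and equation (15) of [12] shows that $-\mathrm{He}(EX_4)$ is meant. The summation indices in $\Phi$ have been restored according to the product rule. Theorem 1 holds at every feasible point, so the minimization of $\rho_i$ plays no part. With (W2), summing (7) over $i$ gives inequality (12) of [12], which is the inequality that the original proof sets out to establish.

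*Remark 2:* With (W1) or (W2), multiplying all couplings by a nonzero scalar changes the LMIs only by a congruence in the third block. They therefore cannot detect the strength of the interconnection, which explains the need for (8). They also exclude couplings with a nontrivial kernel, such as those in the example of [12]. Adding $\delta I$ to the weights, with $\delta>0$, removes that obstruction, and (7), (a), (b) and (d) still apply.

The derivative bounds can be dispensed with by using a common Lyapunov matrix, as in [8][12].

**Corollary 1**

Suppose that (5) and (6) hold with $X_{i1}^{js}=X_{i1}>0$ independent of $j,s$, and with $\Phi_i^{js}$ replaced by $0$. Then the conclusions of Theorem 1 hold without bounds on the membership derivatives.

***Proof:***

These bounds were used only to obtain $\dot X\ge\Phi^{vh}$, and both sides are now zero. ∎

## 4 Numerical examples

Both examples have scalar states, $l_i=1$, $E_i=1$, constant memberships and $\varpi_i^s=\lambda_i^j=0$. They use $X_{i1}^{js}=1$ and the weights (W1). Quadratic forms are written in the variables $(p,q,\xi,y)$.

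**Example 1.** For $a>1$ and $b>0$, consider

$$\dot x_i=-ax_i+\frac{b}{n-1}\sum_{\alpha\ne i}x_\alpha,\qquad B_i=0.$$

Use one rule, or several identical ones, so that (W1) and (W2) agree and (6) follows from (5). Choose

$$K_i=0,\qquad X_{i3}=-a-\mu,\qquad X_{i4}=\mu,\qquad \rho_i^2=\frac{n-1}{2n-3}.$$

The quadratic form of $\Gamma_{i\alpha}$ is

$$\big[(1-2a)p^2+q^2-2\mu(p-q)^2\big]-(q-b\xi)^2-(y-p)^2.$$

For $\mu>0$, the bracket has a negative $p^2$ coefficient and determinant $4\mu(a-1)-(2a-1)$. The LMIs therefore hold for large $\mu$, whatever the value of $b$.

*Condition (8) cannot be omitted.* We have $\frac{d}{dt}\sum_ix_i=(b-a)\sum_ix_i$, so for $b>a$ the network is unstable under every controller. The values $n=2$, $a=2$, $b=3$, $\mu=1$ thus refute the stability claim of [12].

*The constant in (8) is optimal.* With $d_i=1$, the left side of (8) equals $b^2$. For any $\kappa>1$, a choice $1<a<b\le\sqrt\kappa$ gives an unstable network that satisfies (8) with $\kappa d_\alpha I$ on the right.

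*The factor in (c) is optimal.* Take $b=a$, $x_1(0)=0$ and $x_\alpha(0)=1$ for $\alpha\ne1$. All states converge to their constant mean $(n-1)/n$, so

$$\lim_{T\to\infty}\frac{\int_0^Tx_1^2\,dt}{\int_0^T\varphi_1^2\,dt}=\frac1{a^2}.$$

As $a\downarrow1$, this approaches the bound $\rho_1^2\frac{2n-3}{n-1}=1$ given by (c). For $n\ge3$ we have $\rho_1^2\le2/3$, so (4) fails on long intervals whenever $a^2<3/2$.

**Example 2.** This example shows that (c) does not extend to (W1), even for $n=2$. Let $r_i=2$, $\sigma_1=1$ and $\sigma_2=-1$, and give both subsystems the data

$$A^k=-\tfrac34,\qquad B^k=\sigma_k,\qquad F^k=\tfrac{15}8\sigma_k,\qquad (h^1,h^2)=\big(\tfrac34,\tfrac14\big).$$

Choose $K^s=-\frac34\sigma_s$, $X_3^{ks}=A^k+B^kK^s-2$, $X_4^{ks}=2$ and $\rho=1$. The quadratic forms of $\Gamma^{1kk}$ and $\frac12L^{1ks}$ are, respectively,

$$\big[-2p^2+q^2-4(p-q)^2\big]-(q-F^k\xi)^2-(y-p)^2,$$

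$$\big[-\tfrac12p^2+\tfrac14q^2-4(p-q)^2\big]-\big(\tfrac12q-F^k\xi\big)^2-(y-p)^2.$$

The brackets have negative $p^2$ coefficients and determinants $2$ and $7/8$, so (5) and (6) hold. The closed loop is

$$\dot x_i=-\tfrac{15}{16}x_i+\varphi_i,\qquad \varphi_i=\tfrac{15}{16}x_{3-i}.$$

From $x(0)=(0,1)$, both states tend to $1/2$. The ratio of the integrals of $x_1^2$ and $\varphi_1^2$ then tends to $(16/15)^2>\rho^2$, and (4) fails.

Neither failure of (4) depends on the network being only marginally stable. A small reduction of the couplings makes it exponentially stable and keeps the LMIs feasible, by Remark 2. By continuity, the strict violation of (4) on a fixed interval persists.

## 5 Conclusion

Evaluating the LMIs of [12] on one explicit vector yields a dissipation inequality for each subsystem, without extending the state or transforming the matrices. Under the original hypotheses, this proves exponential stability of the isolated subsystems and a weighted $H_\infty$ bound from zero initial state. Those hypotheses alone imply neither network stability nor criterion (4). Network stability follows under the small-gain condition (8). Criterion (4) follows for the weights (W2) once $\rho_i^2$ is multiplied by $(2n-3)/(n-1)$. Neither constant can be improved in general.
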